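# Accelerated Wasserstein Flows with Value-Based Weights for Multi-objective Distributional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider momentum methods that minimize several functionals of a probability distribution at once. The main theorem of Nguyen et al. (2026) states that their A-MWGraD flow decreases a Pareto merit function at rate $\mathcal O(1/t^2)$ under geodesic convexity, and at rate $\mathcal O(e^{-\sqrt\beta t})$ under $\beta$-strong geodesic convexity. We show that both statements are false: with two objectives the flow can diverge exponentially. We then replace its minimum-norm weights by weights computed from objective values, and prove a stronger theorem. Along the new flow, every objective achieves the largest possible common decrease, up to $\mathcal O(1/t^2)$ or $\mathcal O(e^{-\sqrt{2\beta}t})$. No regularity of transport maps is needed. For smooth energies plus entropy, which include multi-target sampling, a score-free version is globally well posed and obeys the same bounds. We also prove non-asymptotic accelerated rates for an explicit discretization.

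## 1. Introduction

Let $F_1,\dots,F_K$ be functionals on the space $\mathcal P_2$ of distributions on $\mathbb R^d$ with finite second moment. Multi-objective distributional optimization (MODO) asks for a Pareto minimizer of $\mathbf F=(F_1,\dots,F_K)$. The leading example is multi-target sampling, where $F_k=\mathrm{KL}(\cdot\|\pi_k)$. Progress is usually measured by the merit function
$$\mathcal M(\rho)=\sup_{q}\min_k\{F_k(\rho)-F_k(q)\}.$$
MWGraD (Nguyen et al., 2025) follows the shortest convex combination of the Wasserstein gradients. A-MWGraD (Nguyen et al., 2026) uses this combination as the force in a damped Hamiltonian flow.

In Euclidean space, Attouch and Garrigos (2015) proved convergence of this inertial system under large constant damping. Sonntag and Peitz (2024) obtained the rate $\mathcal O(1/t^2)$ for a different, implicit system. For KL objectives, Nguyen (2026) recently proved discrete accelerated rates for $\mathcal M$. Each of his iterations solves an entropic proximal problem over all Brenier maps.

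For a single objective, kinetic Langevin dynamics is known to accelerate (Lu, 2026; Monmarché, 2026; Li and Lu, 2026). In particular, Borkowski and Nüsken (2026) obtain the KL rates $\mathcal O(1/t^2)$ and $\mathcal O(e^{-\sqrt\beta t})$.

This leads us to ask: *which weights are compatible with momentum, and how fast can they improve all objectives?* We make four contributions.

1. **The A-MWGraD flow can diverge** under both proposed damping schedules (Theorem 3.1). Its main theorem therefore cannot be strengthened without changing the flow.
2. With value-based weights, we prove the rates $\mathcal O(1/t^2)$ and $\mathcal O(e^{-\sqrt{2\beta}t})$ for **a gap that dominates $\mathcal M$ and controls every objective** (Theorem 3.5).
3. For free energies, we give a **well-posed, score-free flow with the same bounds** (Theorem 3.7).
4. We prove **accelerated rates for an explicit scheme** (Theorem 3.8). It uses neither score estimates nor proximal steps.

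## 2. Preliminaries

### 2.1 Notation and Standing Assumption

We write $W_2$ for the Wasserstein distance and $\Delta_K$ for the probability simplex. Random vectors live on a sufficiently rich probability space, with $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\mathbb E|X|^2$. The entropy is $H(\rho)=\int\rho\log\rho$, and $H(X)$ denotes the entropy of the law of $X$.

**Assumption 2.1.** Each $F_k:\mathcal P_2\to(-\infty,\infty]$ is lower semicontinuous and $\beta$-strongly geodesically convex, with $\beta\ge0$. The initial law $\rho_0$ lies in the set $\mathcal D$ where all $F_k$ are finite, and $\mathcal M_0:=\mathcal M(\rho_0)<\infty$.

The last condition holds as soon as one objective is bounded below.

### 2.2 The A-MWGraD Flow

Starting from $\Phi_0=0$, consider
$$\dot\rho_t+\nabla\cdot(\rho_t\nabla\Phi_t)=0,\qquad \dot\Phi_t+\gamma_t\Phi_t+\tfrac12|\nabla\Phi_t|^2+\sum_kw_{t,k}\,\delta F_k(\rho_t)=0. \tag{1}$$
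The second equation holds up to a function of $t$. A-MWGraD chooses $w_t\in\Delta_K$ to minimize $\int|\sum_kw_k\nabla\delta F_k(\rho_t)|^2d\rho_t$.

Nguyen et al. (2026) assume that for every $q$, some weakly Pareto optimal $p$ has $\mathbf F(p)\le\mathbf F(q)$. They also assume
$$R=\sup_p\ \inf\{W_2^2(\rho_0,q):\mathbf F(q)=\mathbf F(p)\}<\infty,$$
where $p$ ranges over the weakly Pareto optimal laws with $\mathbf F(p)\le\mathbf F(\rho_0)$. Their Theorem 3.7 asserts that $\mathcal M(\rho_t)\le(\alpha-1)R/t^2$ for $\gamma_t=\alpha/t$ with $\alpha\ge3$. It also asserts that $\mathcal M(\rho_t)=\mathcal O(e^{-\sqrt\beta t})$ for $\gamma_t=2\sqrt\beta$.

## 3. Value-Weighted Flows and Their Acceleration

### 3.1 Divergence of the A-MWGraD Flow

Lemma C.1 of Nguyen et al. (2026) uses the identity $a+\operatorname{proj}_{\mathcal C}[0]=\operatorname{proj}_{\mathcal C+a}[0]$. This fails for $\mathcal C=[-1,1]$ and $a=1$. The next result shows that the gap cannot be closed.

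**Theorem 3.1.** There is an absolute constant $c_0>0$ with the following property. For any $\chi\in(0,\frac12]$ and $\Lambda>0$, there are two $(1-\chi)\Lambda$-strongly geodesically convex objectives on $\mathcal P_2(\mathbb R^2)$, both minimized at $\pi=\mathcal N(0,\Lambda^{-1}I)$, for which the following holds.

Let $\gamma_t=\alpha/t$ with any $\alpha>0$, or let $\gamma_t\equiv\gamma\in[0,c_0\chi\sqrt\Lambda)$. For every $x_0\ne0$, the A-MWGraD flow has a global solution $\rho_t=\mathcal N(x_t,\Lambda^{-1}I)$ with $\Phi_0=0$, and
$$\limsup_{t\to\infty}\ t^{-1}\log\mathcal M(\rho_t)>0.$$

*Sketch of Proof.* (Details are in Appendix A.) The minimum-norm field need not be a gradient. We build two nearly quadratic functions for which it exerts a torque of fixed sign. The angular momentum then grows faster than friction removes it.

**Remarks.**

- Given $\beta>0$, taking $\chi=\frac12$ and $\Lambda$ large covers the damping $2\sqrt\beta$.
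- The hypotheses of Nguyen et al. hold, with $R=|x_0|^2$. Optimal maps from $\rho_t$ are differentiable almost everywhere. The map to $\pi$, the only one their argument needs here, is a translation. Differentiability everywhere for all $q$ cannot be intended, since it fails for every Gaussian $\rho_t$ when $q$ consists of two atoms.

### 3.2 The Value-Weighted Flow and Its Convergence Analysis

The number $\mathcal M_0$ is the largest decrease that all objectives can achieve together. We measure the shortfall from it:
$$\mathbf y(\rho)=\mathbf F(\rho)-\mathbf F(\rho_0)+\mathcal M_0\mathbf 1,\qquad \mathcal G(\rho)=\max_ky_k(\rho).$$
Thus $\mathcal G(\rho)\le\epsilon$ means that $F_k(\rho)\le F_k(\rho_0)-\mathcal M_0+\epsilon$ for every $k$. Fixed weights can drive $\mathcal M$ to zero, but generally not $\mathcal G$. Define also
$$R_*=\lim_{\epsilon\downarrow0}\ \inf\{W_2^2(\rho_0,q):\mathcal G(q)\le\epsilon\}\in[0,\infty].$$

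**Lemma 3.2.** Under Assumption 2.1, the following hold.

(a) There is $w^*\in\Delta_K$ such that $\mathcal J=w^*\cdot\mathbf y$ satisfies $0\le\mathcal M\le\mathcal J\le\mathcal G$ on $\mathcal D$. Moreover, $\inf\mathcal G=0$.

(b) Under the hypotheses of Section 2.2, $R_*\le R$.

(c) If $\beta>0$, there is a Pareto optimal $\rho^*$ with $\mathcal G(\rho^*)=0$ and $\mathcal J\ge\frac\beta2W_2^2(\cdot,\rho^*)$.

(d) Let $F_k=\mathrm{KL}(\cdot\|\pi_k)$, where $\pi_k\propto e^{-f_k}$ and $f_k$ is convex with Lipschitz gradient. Then $\mathcal J=\mathrm{KL}(\cdot\|\pi^*)$, where $\pi^*\propto\prod_k\pi_k^{w_k^*}$ is Pareto optimal.

The proof is in Appendix B. In cases (c) and (d), a rate for $\mathcal G$ is also a rate of convergence to one Pareto optimal law.

Fix $\kappa\ge0$. Put $\mathrm{ent}(w)=\sum_kw_k\log(Kw_k)$ and
$$S(z)=\max_{w\in\Delta_K}\{w\cdot z-\kappa\,\mathrm{ent}(w)\},\qquad\text{so that}\qquad \max_kz_k-\kappa\log K\le S(z)\le\max_kz_k.$$
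The set of maximizers is $\partial S(z)$. It is unchanged when a multiple of $\mathbf 1$ is added to $z$. For $\kappa>0$ it is the single point $w_k\propto e^{z_k/\kappa}$. The *value-weighted flow* is (1) with
$$w_t\in\partial S\big(A(t)[\mathbf F(\rho_t)-\mathbf F(\rho_0)]\big) \tag{2}$$
and one of the following schedules. The function $B$ is used only in the analysis.

| Schedule | $\gamma_t$ | $A(t)$ | $B(t)$ |
|---|---|---|---|
| (C), $\alpha\ge3$ | $\alpha/t$ | $t^2$ | $2(\alpha-1)$ |
| (SC), $\beta>0$ | $\frac32\sqrt{2\beta}$ | $e^{\sqrt{2\beta}t}$ | $\beta A(t)$ |

Rule (2) is a smoothed Tchebycheff scalarization (Nesterov, 2005; Lin et al., 2024), with smoothing that vanishes at the speed of the desired rate. The damping in (SC) is that of Aujol et al. (2022) for one Euclidean objective.

We define solutions through particles, which allows trajectories to cross.

**Definition 3.3.** A solution is a curve $X\in C^1([0,\infty);L^2)$ with $X_t\sim\rho_t$ and $\dot X_0=0$, such that $\dot X$ is locally Lipschitz on $(0,\infty)$ and each $F_k(\rho_t)$ is locally absolutely continuous on $[0,\infty)$. For almost every $t$, there must be weights (2) and vectors $G_{t,k}\in L^2$ with
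$$\ddot X_t+\gamma_t\dot X_t+\sum_kw_{t,k}G_{t,k}=0,\qquad \frac d{dt}F_k(\rho_t)=\langle G_{t,k},\dot X_t\rangle,$$
$$F_k(q)\ge F_k(\rho_t)+\langle G_{t,k},Y-X_t\rangle+\tfrac\beta2\|Y-X_t\|^2$$
whenever $Y\sim q\in\mathcal D$ is optimally coupled to $X_t$.

For a regular solution of (1), take $\dot X_t=\nabla\Phi_t(X_t)$ and $G_{t,k}=\nabla\delta F_k(\rho_t)(X_t)$.

**Lemma 3.4.** Let $q\in\mathcal D$ and $r(t)=W_2(\rho_t,q)$. Along any solution, for almost every $t$,
$$A\,[\mathcal G(\rho_t)-\mathcal G(q)]+\tfrac12\big[A\dot r^2+2\dot Ar\dot r+Br^2\big]\le A(0)\mathcal M_0+\tfrac12B(0)r(0)^2+\kappa\log K. \tag{3}$$

**Theorem 3.5.** Let Assumption 2.1 hold, and let $\rho_t$ be a solution of the value-weighted flow. For all $t>0$, schedule (C) gives
$$\mathcal M(\rho_t)\le\mathcal G(\rho_t)\le\frac{(\alpha-1)R_*+\kappa\log K}{t^2}, \tag{4}$$
and schedule (SC) gives
$$\mathcal M(\rho_t)\le\mathcal G(\rho_t)\le3\,(2\mathcal M_0+\kappa\log K)\,e^{-\sqrt{2\beta}\,t}. \tag{5}$$

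*Sketch of Proof.* (Appendix C proves the lemma and the theorem.) In the Lyapunov functional of Su et al. (2016), replace the scaled objective by $S(A(t)\mathbf y(\rho_t))$. Its derivative involves exactly the weights that drive the flow, so the work terms cancel. Semiconcavity of $t\mapsto W_2^2(\rho_t,q)$ replaces differentiation of transport maps.

### 3.3 A Well-Posed Score-Free Flow

Like the theorem of Nguyen et al., Theorem 3.5 presupposes a solution. For KL objectives, the flow also needs the score $\nabla\log\rho_t$. We remove both requirements for the following class.

**Assumption 3.6.** In addition to Assumption 2.1, $F_k=E_k+H$, where $E_k:\mathcal P_2\to\mathbb R$ is $\beta$-strongly geodesically convex. The lift $\hat E_k(X)=E_k(\mathrm{law}\,X)$ has an $L$-Lipschitz gradient on $L^2$, of the form $\nabla\hat E_k(X)=\nabla\delta E_k(\mathrm{law}\,X)(X)$.

This covers KL objectives with $L$-smooth convex potentials, for which $\nabla\hat E_k(X)=\nabla f_k(X)$. It also covers the objectives of Theorem 3.1.

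The entropy cancels from (2), so the weights depend only on $\mathbf E=(E_1,\dots,E_K)$. For $\kappa>0$, let
$$\mathbf g(t,X)=\sum_kw_k\nabla\hat E_k(X),\qquad w=\nabla S\big(A(t)[\hat{\mathbf E}(X)-\mathbf E(\rho_0)]\big).$$
The *score-free flow* is
$$dX_t=V_t\,dt,\qquad dV_t=-\gamma_tV_t\,dt-\mathbf g(t,X_t)\,dt+\sqrt{2\gamma_t}\,dW_t,$$
with independent standard Gaussian initial velocity. Since $\gamma_t$ may be singular at $0$, we interpret it in integrated form:
$$X_t=X_0+\int_0^t\Big[Z_{\log\mu_s}-\int_0^s\frac{\mu_u}{\mu_s}\,\mathbf g(u,X_u)\,du\Big]ds. \tag{6}$$
Here $\mu_t=t^\alpha$ under (C) and $\mu_t=e^{\gamma t}$ under (SC). The process $Z$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-v|}I$, independent of $X_0\sim\rho_0$.

**Theorem 3.7.** Let Assumption 3.6 hold and let $\kappa>0$. Equation (6) has a unique solution in $C([0,\infty);L^2)$. Its laws satisfy (4) under (C) and (5) under (SC).

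The proof, in Appendix F, passes to the limit in the scheme below.

### 3.4 Discrete-Time Implementation and Its Convergence Analysis

Fix a step $h>0$. The scheme uses sequences $P_n,Q_n>0$ and $a_n,b_n\in[0,1)$, with $a_0=b_0=0$. Write
$$P_n'=b_nP_n,\qquad Q_n'=a_nQ_n,\qquad A_n=\tfrac12(P_{n-1}+P_n')\ \ (n\ge1),\qquad A_0=A_1-\tfrac12Q_0.$$

**Schedule (C$_h$).** For $\alpha>3$, take
$$P_n=h^2(n+3)(n+\alpha),\quad P_n'=h^2n(n+\alpha-3),\quad Q_n=2h^2(n+\alpha),\quad Q_n'=2h^2n.$$

**Schedule (SC$_h$).** Choose $0<\sigma<\sqrt2$ and $\frac32\sigma<\omega<\sigma+\frac1\sigma$. Put
$$s=\sqrt\beta h,\quad\lambda=e^{-\sigma s},\quad a=e^{-\omega s},\quad\nu=\frac{2(1-\lambda)}{2-\lambda+a/\lambda},\quad b=\lambda-\nu(\lambda+a).$$
Take $P_n=\lambda^{-n}$ and $Q_n=\nu P_n$ for $n\ge0$, and $(a_n,b_n)=(a,b)$ for $n\ge1$.

**Iteration.** Start from $X_0\sim\rho_0$. Terms multiplied by $a_0$ or $b_0$ are omitted throughout. Let $X_n\sim\rho_n$, $g_{n,k}=\nabla\hat E_k(X_n)$ and $\mathbf e_n=\mathbf E(\rho_n)-\mathbf E(\rho_0)$. Compute
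$$z_n=\Big(A_{n+1}-\frac{P_n'}2\Big)\mathbf e_n+\frac{P_n'}2\mathbf e_{n-1}+\frac{hP_n}2(a_n+b_n)\big(\langle g_{n,k},V_n\rangle\big)_{k},$$
$$w_n\in\operatorname*{argmin}_{w\in\Delta_K}\ \frac{(1+a_n)h^2P_n}8\Big\|\sum_kw_kg_{n,k}\Big\|^2-w\cdot z_n+\kappa\,\mathrm{ent}(w). \tag{7}$$
With $g_n=\sum_kw_{n,k}g_{n,k}$ and an independent standard Gaussian $\xi_n$, update
$$V_{n+1}=a_nV_n-\tfrac{1+a_n}2hg_n+\sqrt{1-a_n^2}\,\xi_n,\qquad X_{n+1}=X_n+hV_{n+1}. \tag{8}$$

For $\kappa=0$, problem (7) is the minimum-norm quadratic program with an added linear term. Subproblems of this type appear in Tanabe et al. (2023). Update (8) is a standard Langevin splitting (Bussi and Parrinello, 2007).

Put $\theta_n=P_{n-1}/(2A_n)\in[\frac12,1]$ and
$$\bar{\mathcal G}_n=\max_k\{\theta_ny_k(\rho_n)+(1-\theta_n)y_k(\rho_{n-1})\}.$$
By Lemma 3.2, the last iterate satisfies $\mathcal M(\rho_n)\le\mathcal J(\rho_n)\le2\bar{\mathcal G}_n$. For KL objectives, the mixture $\theta_n\rho_n+(1-\theta_n)\rho_{n-1}$ has $\mathcal G\le\bar{\mathcal G}_n$.

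**Theorem 3.8.** Let Assumption 3.6 hold and let $\kappa\ge0$. There are constants $c,C>0$, depending only on $\alpha$ or on $(\sigma,\omega)$, such that the following hold for $n\ge1$.

(i) Under (C$_h$), if $nLh^2\le c$, then
$$\bar{\mathcal G}_n\le\frac{(\alpha-1)(R_*+h^2\mathcal M_0)+\kappa\log K}{(nh)^2}+Cd\,(Lh^2+L^2h^4n^2).$$

(ii) Under (SC$_h$), if $h\le c\sqrt\beta/L$, then
$$\bar{\mathcal G}_n\le C(\mathcal M_0+\kappa\log K)\,e^{-\sigma\sqrt\beta\,nh}+C\,\frac{dL^2h^2}\beta.$$

*Sketch of Proof.* (Details are in Appendices D and E.) As in Lu (2026), the conditional relative entropy of the velocity acts as kinetic energy. A lower bound on the entropic transport cost then controls second differences of $W_2^2(\rho_n,q)$ with no discretization error. Related continuous-time and free-transport estimates appear in Li and Lu (2026) and Bou-Rabee (2026). In the energy balance, the forward and backward Taylor remainders nearly cancel, for every objective at once.

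**Remark.** Take $\kappa=0$ and $\epsilon$ small.

- If $0<R_*<\infty$, the step $h=\epsilon/(L\sqrt{dR_*})$ gives $\bar{\mathcal G}_n=\mathcal O(\epsilon)$ at $n\asymp LR_*\sqrt d\,\epsilon^{-3/2}$. For comparison, the bound of Durmus et al. (2019) for the Langevin algorithm without momentum, with one target, is $\mathcal O(LR_*d\,\epsilon^{-2})$.
- If $\beta>0$, the step $h=\sqrt{\beta\epsilon/d}/L$ needs $\mathcal O\big(\frac L\beta\sqrt{d/\epsilon}\,\log(\mathcal M_0/\epsilon)\big)$ iterations.

## 4. Conclusions

Minimum-norm weights are in general incompatible with Nesterov's damping. Value-based weights restore acceleration, control every objective, and give the exponent $\sqrt{2\beta}$.

Several limitations remain.

1. Our counterexample adds a function of the mean to a KL divergence. It does not decide whether A-MWGraD converges for pure KL objectives.
2. We prove existence only for the score-free flow.
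3. The explicit scheme has a bias, so it needs more iterations than the proximal method of Nguyen (2026), although each iteration is much simpler.
4. Problem (7) uses exact expectations. We have not analyzed their estimation from finitely many particles.

## A. Detailed Proof of Theorem 3.1

**Construction.** In polar coordinates $(r,\vartheta)$, put
$$\psi=\vartheta+18\log r,\qquad v_\pm(\psi)=\pm\sin\psi+\tfrac14\sin2\psi,\qquad u_\pm=r^2v_\pm(\psi),\qquad u_\pm(0)=0.$$
The Hessians of $u_\pm$ are bounded on $\mathbb R^2\setminus\{0\}$, and $\nabla u_\pm=\mathcal O(r)$. So $\nabla u_\pm$ are $\ell$-Lipschitz for an absolute constant $\ell\ge1$.

Let $\varepsilon=\chi/\ell$ and $f_\pm=\frac12|x|^2+\varepsilon u_\pm$. With $m(\rho)$ the mean of $\rho$, define
$$F_\pm(\rho)=\mathrm{KL}(\rho\|\pi)+\Lambda\varepsilon\,u_\pm(m(\rho)).$$
Along a geodesic the mean moves affinely, by at most the length of the geodesic. Hence $F_\pm$ are $(1-\chi)\Lambda$-strongly geodesically convex.

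Since $\mathrm{KL}(\rho\|\pi)\ge\frac\Lambda2|m(\rho)|^2$, we have $F_\pm\ge(1-\chi)\mathrm{KL}(\cdot\|\pi)$. Thus $\pi$ minimizes both objectives and is the only weakly Pareto optimal law. Also $\mathcal M=\min F_\pm$.

At $\rho=\mathcal N(x,\Lambda^{-1}I)$ we have $F_\pm(\rho)=\Lambda f_\pm(x)\ge\frac\Lambda4|x|^2$, and $\nabla\delta F_\pm(\rho)$ is the constant field $\Lambda\nabla f_\pm(x)$. Let $p(x)$ be the shortest vector of the segment $[\nabla f_+(x),\nabla f_-(x)]$, so that $|p(x)|\le\frac32|x|$. Then $\rho_t=\mathcal N(x_t,\Lambda^{-1}I)$ and $\Phi_t(x)=\dot x_t\cdot x$ solve A-MWGraD whenever
$$\ddot x_t+\gamma_t\dot x_t+\Lambda p(x_t)=0,\qquad\dot x_0=0. \tag{9}$$

**The minimum-norm field.** In the polar frame,
$$\nabla f_\pm/r=\big(1+2\varepsilon v_\pm+18\varepsilon v_\pm',\ \varepsilon v_\pm'\big).$$
These two vectors differ by $2\varepsilon(2\sin\psi+18\cos\psi,\cos\psi)\neq0$. So $p/r$ is a Lipschitz periodic function of $\psi$ in this frame, and $p$ is globally Lipschitz. Picard iteration for
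$$\dot x_t=-\Lambda\int_0^t\frac{\mu_u}{\mu_t}\,p(x_u)\,du,\qquad\mu_t=t^\alpha\text{ or }e^{\gamma t}, \tag{10}$$
gives a global solution of (9).

Write $p/r=(1+2\varepsilon\bar v+18\varepsilon\bar v',\varepsilon\bar v')$, where bars denote the minimizing convex combination. Choose the sign $j$ with
$$v_j'=-|\cos\psi|+\cos^2\psi-\tfrac12\le-\tfrac12.$$
The radial component of $\nabla f_j$ is positive. Hence
$$1+2\varepsilon\bar v+18\varepsilon\bar v'\le|p|/r\le|\nabla f_j|/r\le1+2\varepsilon v_j+17\varepsilon v_j'.$$
As $|v_j-\bar v|\le2$, this gives $18\bar v'\le4-\frac{17}2$, that is, $\bar v'\le-\frac14$. With $J$ the rotation by $\pi/2$, we conclude that
$$Jx\cdot p(x)\le-\tfrac\varepsilon4|x|^2.$$

**Divergence.** Let $\delta=\varepsilon/10$ and $\Theta=Jx\cdot\dot x+\delta\,x\cdot\dot x$. By (9),
$$\dot\Theta+\gamma_t\Theta\ge\Lambda\big(\tfrac\varepsilon4-\tfrac32\delta\big)|x|^2+\delta|\dot x|^2=\delta\big(\Lambda|x|^2+|\dot x|^2\big)\ge\delta\sqrt\Lambda\,|\Theta|.$$
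The function $\mu_t\Theta_t$ starts at $0$ and is nondecreasing. It increases strictly for small $t>0$ because $x_0\ne0$. Hence $\Theta_t>0$ for all $t>0$.

With $c_0=1/(10\ell)$, we have $\limsup_t\gamma_t<\delta\sqrt\Lambda$, so $\Theta$ grows exponentially. Finally, (10) gives $\Theta_t\le2|x_t||\dot x_t|\le3\Lambda t\sup_{u\le t}|x_u|^2$. Since $\mathcal M(\rho_t)\ge\frac\Lambda4|x_t|^2$, the claim follows. ∎

## B. Detailed Proof of Lemma 3.2

(a) The definition of $\mathcal M_0$ gives $\inf\mathcal G=0$. The set $\mathbf y(\mathcal D)+\mathbb R_+^K$ is convex, by geodesic convexity, and it misses the open negative orthant. Separation yields $w^*\in\Delta_K$ with $\mathcal J\ge0$ on $\mathcal D$. For $\rho,q\in\mathcal D$,
$$\min_k\{F_k(\rho)-F_k(q)\}\le\mathcal J(\rho)-\mathcal J(q)\le\mathcal J(\rho)\le\mathcal G(\rho).$$

(b) Choose $q$ with $\mathcal G(q)\le\min\{\epsilon,\mathcal M_0\}$, taking $q=\rho_0$ if $\mathcal M_0=0$. Then $\mathbf F(q)\le\mathbf F(\rho_0)$. Choose a weakly Pareto optimal $p$ with $\mathbf F(p)\le\mathbf F(q)$. Some $q'$ satisfies $\mathbf F(q')=\mathbf F(p)$ and $W_2^2(\rho_0,q')\le R+\epsilon$, and it has $\mathcal G(q')\le\epsilon$.

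(c) Strong convexity at geodesic midpoints gives $\frac\beta4W_2^2(q,q')\le\mathcal G(q)+\mathcal G(q')$. A minimizing sequence therefore converges to some $\rho^*$, and $\mathcal G(\rho^*)=\mathcal J(\rho^*)=0$. Along a geodesic from $\rho^*$ to $q$,
$$0\le u\,\mathcal J(q)-\tfrac\beta2u(1-u)W_2^2(q,\rho^*),\qquad0<u<1.$$
Divide by $u$ and let $u\to0$. The unique minimizer of a weighted sum is Pareto optimal.

(d) The law $\pi^*$ is well defined by Hölder's inequality. It is log-concave and the $f_k$ grow at most quadratically, so $\pi^*\in\mathcal D$. The difference $\mathcal J-\mathrm{KL}(\cdot\|\pi^*)$ is constant, and it vanishes because $\inf\mathcal J=0$. Pareto optimality follows as in (c). ∎

## C. Detailed Proofs of Lemma 3.4 and Theorem 3.5

**Proof of Lemma 3.4.** Put $D=r^2/2$. For each $t$, choose $Y_t\sim q$ optimally coupled to $X_t$. Then
$$D(u)\le\tfrac12\|X_u-Y_t\|^2,\qquad\text{with equality at }u=t.$$
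On compact subintervals of $(0,\infty)$, these majorants have uniformly Lipschitz derivatives, so $D$ is semiconcave there. Hence $D$ has a second-order expansion almost everywhere, and the singular part of its distributional second derivative is nonpositive.

Comparing expansions gives $\dot D=\langle X_t-Y_t,\dot X_t\rangle$ and $\ddot D\le\|\dot X_t\|^2+\langle X_t-Y_t,\ddot X_t\rangle$ almost everywhere. Such second-derivative bounds are also used by Chen et al. (2025). Definition 3.3 and $w_t\cdot\mathbf y(q)\le\mathcal G(q)$ now yield
$$\ddot D+\gamma_t\dot D\le\|\dot X_t\|^2-\big[w_t\cdot\mathbf y(\rho_t)-\mathcal G(q)\big]-\beta D. \tag{11}$$

Define
$$\mathcal L=S\big(A\,\mathbf y(\rho_t)\big)-A\,\mathcal G(q)+\tfrac A2\|\dot X_t\|^2+\dot A\dot D+BD.$$
Let $z_t=A(t)\mathbf y(\rho_t)$. By (2), the function $u\mapsto S(z_u)-w_t\cdot z_u$ is minimal at $u=t$. Hence $\frac d{dt}S(z_t)=w_t\cdot\dot z_t$ almost everywhere.

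Both schedules satisfy $\ddot A+B=\gamma\dot A$, $\dot B\le\beta\dot A$ and $3\dot A\le2\gamma A$. Therefore, by (11),
$$\begin{aligned}\dot{\mathcal L}&=\dot A\big[w_t\cdot\mathbf y(\rho_t)-\mathcal G(q)+\ddot D+\gamma\dot D\big]+\big(\tfrac12\dot A-\gamma A\big)\|\dot X_t\|^2+\dot BD\\&\le\big(\tfrac32\dot A-\gamma A\big)\|\dot X_t\|^2+(\dot B-\beta\dot A)D\le0.\end{aligned}$$
The singular part of $d\mathcal L$ is also nonpositive, since $\dot A\ge0$. So $\mathcal L$ is nonincreasing outside a null set.

We have $|\dot r|\le\|\dot X_t\|$, which tends to $0$ as $t\to0$. Thus
$$\mathcal L(0^+)=A(0)[\mathcal M_0-\mathcal G(q)]+\tfrac12B(0)r(0)^2.$$
Using $\mathcal G(q)\ge0$, $S(z)\ge\max_kz_k-\kappa\log K$ and $|\dot r|\le\|\dot X_t\|$ gives (3). ∎

**Proof of Theorem 3.5.** We use only (3) and the local Lipschitz continuity of $t\mapsto\rho_t$. Since $\mathcal G(\rho_t)$ is lower semicontinuous in $t$, it suffices to prove the bounds for almost every $t$.

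Under (C), the quadratic form in (3) equals $(t\dot r+2r)^2+2(\alpha-3)r^2\ge0$. So
$$\mathcal G(\rho_t)\le\mathcal G(q)+\frac{(\alpha-1)W_2^2(\rho_0,q)+\kappa\log K}{t^2}\qquad\text{for all }q\in\mathcal D.$$
This implies (4).

Under (SC), take $q=\rho^*$, $c=\sqrt{2\beta}$ and $\Gamma=2\mathcal M_0+\kappa\log K$. Lemma 3.2(c) gives $\frac\beta2r(0)^2\le\mathcal M_0$, so (3) becomes
$$\Big[\mathcal G(\rho_t)-\tfrac\beta2r^2\Big]+\tfrac12(\dot r+cr)^2\le\Gamma e^{-ct}. \tag{12}$$
The bracket is nonnegative by Lemma 3.2. Hence $\frac d{dt}(e^{ct}r)\le\sqrt{2\Gamma}\,e^{ct/2}$. Integrating and using $r(0)\le\sqrt{\Gamma/\beta}$ gives $r\le2\sqrt{\Gamma/\beta}\,e^{-ct/2}$. So $\frac\beta2r^2\le2\Gamma e^{-ct}$, and (12) yields (5). ∎

## D. One-Step Inequalities

For $X$ with finite entropy, define the kinetic energy
$$\mathcal K(X,V)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V|X)\,\|\,\mathcal N(0,I)\big)=\tfrac12\|V\|^2+H(X,V)-H(X)+\tfrac d2\log2\pi\ \ge0.$$
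We use four standard facts.

- **(K1)** If $g$ is a function of $X$, then $\mathcal K(X,V+g)=\mathcal K(X,V)+\langle g,V\rangle+\frac12\|g\|^2$.
- **(K2)** $\mathcal K(X+hV,V)+H(X+hV)=\mathcal K(X,V)+H(X)$.
- **(K3)** If $\xi$ is an independent standard Gaussian, then $\mathcal K(X,aV+\sqrt{1-a^2}\,\xi)\le a^2\mathcal K(X,V)$.
- **(K4)** There is a standard Gaussian $G$, independent of $X$, with $\|V-G\|^2\le2\mathcal K(X,V)$.

The first two hold because shears preserve volume. The third is the entropy decay of the Ornstein–Uhlenbeck semigroup, and the fourth is Talagrand's Gaussian transport inequality. Both are applied conditionally on $X$.

**Lemma D.1.** Let $X\sim\mu$ and $Y\sim\mu'$ be square integrable, with finite entropies and finite mutual information $I(X;Y)$. Then
$$\tfrac12W_2^2(\mu,\mu')\le\tfrac12\|X-Y\|^2+h^2\Big[I(X;Y)+\tfrac12H(X)+\tfrac12H(Y)+\tfrac d2\log(2\pi h^2)\Big].$$

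*Proof.* For compactly supported marginals, we use the dynamic formulation of entropic transport (Chizat et al., 2020, Eq. (4)). It states that twice the minimum of the right side over all couplings equals
$$\inf\int_0^1\!\!\int\Big(|v|^2+\tfrac{h^4}4|\nabla\log\rho|^2\Big)\,d\rho\,dt,$$
where the infimum is over solutions of the continuity equation joining $\mu$ to $\mu'$. By the Benamou–Brenier formula, this is at least $W_2^2(\mu,\mu')$.

In general, replace the joint density $p$ by $\min\{p,j\}\mathbf 1_{|(x,y)|\le j}$ and normalize. Before normalization, this function and its marginals increase to the original densities as $j\to\infty$. For $0\le f_j\le f$, we have
$$|f_j\log f_j|\le f\log_+f+|\cdot|^2f+e^{-|\cdot|^2/2}.$$
By dominated convergence, all entropies and second moments converge. Hence both sides converge. ∎

**Lemma D.2.** Let $H(X)$, $\mathcal K(X,V)$ and $H(q)$ be finite. Let $Y\sim q$ be the image of $X$ under the Brenier map, and let $X'=X+hV\sim\rho'$. Then
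$$\tfrac12W_2^2(\rho',q)\le\tfrac12\|X-Y\|^2+h\langle X-Y,V\rangle+h^2\Big[\mathcal K(X,V)+\tfrac12\big(H(q)-H(\rho')\big)\Big].$$

*Proof.* The entropy is never $-\infty$ on $\mathcal P_2$, so $H(X')$ is finite by (K2). Since $Y$ is a function of $X$,
$$I(X';Y)\le I(X';X)=H(X,V)-d\log h-H(X)-H(X').$$
Apply Lemma D.1 to $(X',Y)$ and expand $\|X'-Y\|^2$. ∎

We now turn to the scheme. Write $H_n=H(\rho_n)$ and $\mathbf y_n=\mathbf y(\rho_n)$. At step $n$, put
$$U=V_n-\tfrac h2g_n,\qquad U'=V_{n+1}+\tfrac h2g_n=a_nU+\sqrt{1-a_n^2}\,\xi_n.$$
At $n=0$ we have $U'=\xi_0$. Induction with (K1)–(K3) shows that all entropies and kinetic energies below are finite. For $n\ge1$, (K2) allows us to define
$$\bar{\mathcal K}_n=\mathcal K(X_n,V_n)+\tfrac12(H_n-H_{n-1})=\mathcal K(X_{n-1},V_n)-\tfrac12(H_n-H_{n-1}). \tag{13}$$

Fix $q\in\mathcal D$, and set $r_n=W_2(\rho_n,q)$ and $D_n=r_n^2/2$. Lemma D.1 for the pair $(X_{n-1},X_n)$ gives
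$$h^2\bar{\mathcal K}_n\ge\tfrac12W_2^2(\rho_{n-1},\rho_n)\ge\tfrac12(r_n-r_{n-1})^2. \tag{14}$$

**Lemma D.3.** For $n\ge0$,
$$\frac{D_{n+1}-D_n-a_n(D_n-D_{n-1})}{h^2}\le\bar{\mathcal K}_{n+1}+a_n\bar{\mathcal K}_n-\frac{1+a_n}2\big[w_n\cdot\mathbf y_n-\mathcal G(q)+\beta D_n\big].$$

*Proof.* Apply Lemma D.2 to $(X_n,V_{n+1})$ and to $(X_n,-V_n)$. By (13),
$$\begin{aligned}D_{n+1}-D_n&\le h\langle X_n-Y,V_{n+1}\rangle+h^2\big[\bar{\mathcal K}_{n+1}+\tfrac12(H(q)-H_n)\big],\\D_{n-1}-D_n&\le-h\langle X_n-Y,V_n\rangle+h^2\big[\bar{\mathcal K}_n+\tfrac12(H(q)-H_n)\big].\end{aligned}$$
Add $a_n$ times the second line to the first. By (8) and the independence of $\xi_n$, the inner products sum to $-\frac{1+a_n}2h^2\langle X_n-Y,g_n\rangle$. Geodesic convexity gives $\langle X_n-Y,g_{n,k}\rangle\ge E_k(\rho_n)-E_k(q)+\beta D_n$. Finally, use $w_n\cdot\mathbf y(q)\le\mathcal G(q)$. ∎

Define $\mathbf T_0=A_0\mathbf y_0$, and $\mathbf T_n=\frac12(P_{n-1}\mathbf y_n+P_n'\mathbf y_{n-1})$ for $n\ge1$. Then $\max_kT_{n,k}=A_n\bar{\mathcal G}_n$ for $n\ge1$. Put
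$$\delta_0=\frac{Lh^2}4,\qquad\delta_n=\frac{(1-b_n)Lh^2}4+\frac{L^2h^4}{b_n-a_n^2}\quad(n\ge1).$$

**Lemma D.4.** Suppose that $Lh^2\le2$ and, if $n\ge1$, that
$$2Lh^2\le\min\{1-b_n,\ b_n-a_n^2\}. \tag{15}$$
Then
$$S(\mathbf T_{n+1})-S(\mathbf T_n)\le(A_{n+1}-A_n)\,w_n\cdot\mathbf y_n+P_n'\bar{\mathcal K}_n-P_n\bar{\mathcal K}_{n+1}+dP_n\delta_n.$$

*Proof.* Write $a=a_n$ and $b=b_n$.

*Step 1: the weights.* Define the Taylor remainder
$$\phi_k(W)=\hat E_k(X_n+Z)-\hat E_k(X_n)-\langle g_{n,k},Z\rangle,\qquad Z=hW-\tfrac{h^2}2g_n.$$
The choices $W=U'$ and $W=-U$ give $X_n+Z=X_{n+1}$ and $X_n+Z=X_{n-1}$, respectively. Therefore $\mathbf y_{n+1}-\mathbf y_n+b(\mathbf y_n-\mathbf y_{n-1})=\boldsymbol\ell+\mathbf u$, where
$$\ell_k=h\langle g_{n,k},V_{n+1}+bV_n\rangle+H_{n+1}-H_n+b(H_n-H_{n-1}),\qquad u_k=\phi_k(U')-b\,\phi_k(-U).$$
It follows that
$$\mathbf T_{n+1}=\hat{\mathbf T}+\tfrac{P_n}2\mathbf u,\qquad\hat{\mathbf T}:=\mathbf T_n+(A_{n+1}-A_n)\mathbf y_n+\tfrac{P_n}2\boldsymbol\ell.$$
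By (8), $\hat{\mathbf T}$ differs by a multiple of $\mathbf 1$ from
$$\hat z_n=z_n-\tfrac14(1+a)h^2P_n\big(\langle g_{n,k},g_n\rangle\big)_k.$$
The optimality condition for (7) is $w_n\in\partial S(\hat z_n)$. Hence $S(\hat{\mathbf T})-S(\mathbf T_n)\le w_n\cdot(\hat{\mathbf T}-\mathbf T_n)$, and
$$S(\mathbf T_{n+1})-S(\mathbf T_n)\le(A_{n+1}-A_n)\,w_n\cdot\mathbf y_n+\tfrac{P_n}2\big(w_n\cdot\boldsymbol\ell+\max_ku_k\big). \tag{16}$$

*Step 2: the linear term.* Let $\tau=\mathcal K(X_n,U)$ and $\tau'=\mathcal K(X_n,U')$, so that $\tau'\le a^2\tau$ by (K3). For $n=0$, set $\tau=\tau'=0$. By (K1) and (13),
$$\tfrac12w_n\cdot\boldsymbol\ell=b\bar{\mathcal K}_n-\bar{\mathcal K}_{n+1}+\tau'-b\tau-(1-b)\tfrac{h^2}8\|g_n\|^2. \tag{17}$$

*Step 3: the remainders.* Let $G$ be a standard Gaussian independent of $X_n$, and put
$$m^2=\|G-\tfrac h2g_n\|^2=d+\tfrac{h^2}4\|g_n\|^2.$$
The value $\phi_k(W)$ depends only on the law of $(X_n,W)$. So $\bar\phi_k=\phi_k(G)$ does not depend on the choice of $G$, and $\bar\phi_k\le\frac12Lh^2m^2$.

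We have $\|\nabla\phi_k(W)\|\le Lh^2\|W-\frac h2g_n\|$. Choose $G$ by (K4) and integrate along the segment from $G$ to $W$. This gives
$$|\phi_k(W)-\bar\phi_k|\le Lh^2\big(m\sqrt{2\tau}+\tau\big)\qquad\text{for }W\in\{U',-U\}.$$
Thus, for every $k$,
$$\tfrac12u_k\le\tfrac{1-b}4Lh^2m^2+Lh^2\big(m\sqrt{2\tau}+\tau\big)\le\delta_nm^2+(b-a^2)\tau, \tag{18}$$
where the last step uses Young's inequality and (15).

The step-size conditions also give $\delta_n\le(1-b)/2$. Hence $\delta_nm^2\le d\delta_n+(1-b)\frac{h^2}8\|g_n\|^2$. Add (17) and (18), use $\tau'\le a^2\tau$, and substitute into (16). ∎

## E. Detailed Proof of Theorem 3.8

**The Lyapunov sequence.** Direct substitution shows that both schedules satisfy
$$A_{n+1}-A_n=\tfrac12(Q_n+Q_n')\ \ (n\ge0),\qquad N_n:=P_{n-1}-Q_{n-1}=P_n'+Q_n'\ \ (n\ge1).$$
Below we check (15), together with
$$Q_n+Q_n'-Q_{n-1}-Q_{n+1}'\le\tfrac12\beta h^2(Q_n+Q_n')\qquad(n\ge1). \tag{19}$$

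For $n\ge1$, define
$$\mathcal L_n=S(\mathbf T_n)-A_n\mathcal G(q)+N_n\bar{\mathcal K}_n+h^{-2}(Q_{n-1}D_n-Q_n'D_{n-1}).$$
Add $Q_n$ times Lemma D.3 to Lemma D.4. The terms in $w_n\cdot\mathbf y_n$ cancel, and (19) gives $\mathcal L_{n+1}\le\mathcal L_n+dP_n\delta_n$ for $n\ge1$. For $n=0$, since $S(\mathbf T_0)=A_0\mathcal M_0$, the same sum gives
$$\mathcal L_1\le A_0[\mathcal M_0-\mathcal G(q)]+h^{-2}(Q_0-Q_1')D_0+dP_0\delta_0.$$
Summing and using (14), we obtain
$$A_n[\bar{\mathcal G}_n-\mathcal G(q)]+\mathcal Q_n\le A_0\mathcal M_0+\frac{Q_0-Q_1'}{2h^2}r_0^2+\kappa\log K+d\sum_{j<n}P_j\delta_j, \tag{20}$$
where
$$\begin{aligned}2h^2\mathcal Q_n&=N_n(r_n-r_{n-1})^2+Q_{n-1}r_n^2-Q_n'r_{n-1}^2\\&=P_{n-1}r_n^2-2N_nr_nr_{n-1}+P_n'r_{n-1}^2.\end{aligned} \tag{21}$$

**Proof of (i).** The left side of (19) vanishes. For $j\ge1$,
$$1-b_j=\frac{3(2j+\alpha)}{(j+3)(j+\alpha)},\qquad b_j-a_j^2=\frac{(\alpha-3)j(2j+\alpha)}{(j+3)(j+\alpha)^2}.$$
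Both quantities lie between positive constant multiples of $1/j$. So (15) holds for $j<n$ when $nLh^2\le c$, and
$$\sum_{j<n}P_j\delta_j\le Cn^2h^2(Lh^2+L^2h^4n^2).$$

Next, $N_n=h^2n(n+\alpha-1)$ and $(n+2)(n+\alpha-3)\ge n(n+\alpha-1)$. Hence $P_{n-1}P_n'\ge N_n^2$, so $\mathcal Q_n\ge0$.

Finally, $A_n\ge n^2h^2$, $A_0=(\alpha-1)h^2$ and $Q_0-Q_1'=2(\alpha-1)h^2$. Divide (20) by $A_n$. Then let $q$ run through a sequence with $\mathcal G(q)\to0$ and $r_0^2\to R_*$.

**Proof of (ii).** Since $\beta\le L$, the step condition gives $s\le c$ and $Lh^2\le cs$. As $s\to0$,
$$\nu=\sigma s+\mathcal O(s^2),\qquad1-b=3\sigma s+\mathcal O(s^2),\qquad b-a^2=(2\omega-3\sigma)s+\mathcal O(s^2).$$
So (15) holds for small $c$. After division by $Q_n$, condition (19) reads $(1-\lambda)(1-a/\lambda)\le\frac12(1+a)s^2$. It holds for small $s$ because $\sigma(\omega-\sigma)<1$. For the same reason, $Q_0-Q_1'=\nu(1-a/\lambda)\le s^2$.

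Next,
$$\frac{P_{n-1}P_n'}{N_n^2}=1+\frac{\nu(1-a/\lambda)-\nu^2}{(1-\nu)^2}=1-\sigma(2\sigma-\omega)s^2+\mathcal O(s^3).$$
As $2\sigma-\omega<\sigma/2$, we get $N_n\le(1+\frac14\sigma^2s^2)\sqrt{P_{n-1}P_n'}$ for small $s$. Take $q=\rho^*$. Then (21) and Lemma 3.2(c) give
$$\mathcal Q_n\ge-\frac{\sigma^2\beta}8\big(P_{n-1}r_n^2+P_n'r_{n-1}^2\big)\ge-\frac{\sigma^2}2\,w^*\cdot\mathbf T_n\ge-\frac{\sigma^2}2A_n\bar{\mathcal G}_n.$$

Since $A_0\le1$ and $\frac\beta2r_0^2\le\mathcal M_0$, inequality (20) becomes
$$\Big(1-\frac{\sigma^2}2\Big)A_n\bar{\mathcal G}_n\le2\mathcal M_0+\kappa\log K+d\sum_{j<n}P_j\delta_j.$$
Here $A_n\ge\lambda^{-n}/4$. Summing the geometric series gives
$$\sum_{j<n}P_j\delta_j\le C\lambda^{-n}\big(Lh^2+L^2h^4/s^2\big)\le2C\lambda^{-n}L^2h^2/\beta.$$
This proves (ii). ∎

## F. Detailed Proof of Theorem 3.7

**Well-posedness.** Since $\kappa>0$, the map $\mathbf g$ is continuous, and Lipschitz in $X$ on bounded subsets of $[0,\infty)\times L^2$. Moreover, $\|\mathbf g(t,X)\|\le C(1+\|X\|)$ and $0\le\mu_u/\mu_s\le1$ for $u\le s$. Picard iteration and Gronwall's lemma give a unique global solution of (6). It is locally Lipschitz in $t$.

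**Choice of approximations.** Fix a finite time horizon. For fixed $\alpha>3$, or fixed $(\sigma,\omega)$, Appendix E shows that (20) holds on this horizon for small $h$, with $\sum_jP_j\delta_j=\mathcal O(h^2)$.

Under (C), use (C$_h$) with a parameter $\alpha'\downarrow\alpha$. Under (SC), use (SC$_h$) with $(\sigma,\omega)\to(\sqrt2,3/\sqrt2)$. Along this sequence of parameters, let $h\to0$ so fast that (20) holds, its last term tends to $0$, and, for $n=\lceil t/h\rceil$,
$$A_n\to A(t),\qquad N_n\to A(t),\qquad\frac{Q_{n-1}}h\to\dot A(t),\qquad\frac{Q_{n-1}-Q_n'}{h^2}\to B(t) \tag{22}$$
uniformly in $t$. Likewise $A_0\to A(0)$. The explicit formulas for the schedules show that this is possible.

**Convergence of the scheme.** Put $\mu_n^h=h^{\alpha'}\Gamma(n+\alpha'+1)/n!$ under (C$_h$), with $\Gamma$ Euler's function, and $\mu_n^h=a^{-n}$ under (SC$_h$). Then $a_n=\mu_{n-1}^h/\mu_n^h$ for $n\ge1$, and $\mu^h_{\lfloor t/h\rfloor}\to\mu_t$ for $t>0$. Realizing the $\xi_n$ as the innovations of $Z$, update (8) becomes
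$$V_{n+1}=Z_{\log\mu_n^h}-h\sum_{i\le n}\frac{\mu_i^h}{\mu_n^h}\,\frac{1+a_i}2\,g_i.$$

By Gronwall's lemma, $\|X_n\|$ and $\|V_n\|$ are uniformly bounded on the horizon. Hence $\hat z_n=A(nh)\mathbf e_n+o(1)$. Since $w_n=\nabla S(\hat z_n)$ and $\nabla S$ is Lipschitz, we get $g_n=\mathbf g(nh,X_n)+o(1)$ uniformly.

The noise terms converge in $L^2$ for each $t>0$ and have constant norm. The kernels converge pointwise and are bounded by $1$. So the interpolated iterates satisfy (6) up to a residual that tends to $0$ uniformly. Gronwall's lemma then shows that they converge uniformly in $L^2$ to the solution of (6).

**Passage to the limit.** Let $r^h$ be the piecewise linear interpolant of $(r_n)$. These functions are uniformly Lipschitz and converge uniformly to $r$, so $\dot r^h\rightharpoonup\dot r$ in $L^2$. On the $n$-th time step, (21) reads
$$2\mathcal Q_n=N_n(\dot r^h)^2+\frac{Q_{n-1}}h(r_n+r_{n-1})\,\dot r^h+\frac{Q_{n-1}-Q_n'}{h^2}\,r_{n-1}^2.$$
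Also $\bar{\mathcal G}_n\ge0$, and $\liminf\bar{\mathcal G}_{\lceil t/h\rceil}\ge\mathcal G(\rho_t)$ by lower semicontinuity.

Integrate (20) over an arbitrary time interval. Fatou's lemma, weak lower semicontinuity of the $L^2$ norm and (22) give (3) integrated over that interval. Thus (3) holds almost everywhere. The proof of Theorem 3.5 now yields (4) and (5). ∎
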